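# Minimax-Optimal Bias-Variance Bounds for Per-Decision Option Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Time dilation lets an agent discount per decision rather than per step, trading bias against the cost of estimating its option models. The known bound on this trade-off scales with $Hb$, where $H$ is the horizon in decisions and $b$ is the range of a single sampled backup. We show that the correct scale is $\min\{Hb,\sqrt{VHb}\}$, where $V$ is the size of the value function. Our bound holds for every sample size, including sizes far below the horizon, and has a matching lower bound. Together with an exact worst-case bias, it determines the trade-off up to universal constants. Even for primitive actions, it sharpens span-based guarantees for policy evaluation, replacing the span of the value function by its variation across one transition. We also prove that no such improvement is possible for control.

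## 1. Introduction

An agent that plans with options usually has to estimate their models from experience. Errors in these models accumulate over the planning horizon, so the way in which the agent discounts determines how much experience it needs. Harutyunyan et al. (2019) made this dependence explicit. They introduced *time dilation*, in which the transition model of an option has its own step discount and an additional per-decision discount. Their main theorem bounds the resulting policy evaluation error by a variance term and a bias term.

The variance term is of order $Hb/\sqrt n$, where $n$ is the number of rollouts per state-option pair. This is the error that would result if every local mistake were as large as possible and all mistakes had the same sign. The sharper analyses available for ordinary Markov decision processes (MDPs) control the sizes of the local mistakes better (Azar et al., 2013; Li et al., 2020; Zurek & Chen, 2024; 2026), but they also add them in absolute value.

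Mistakes made at different pairs are independent, however, and should partly cancel. We show how to use this cancellation even when the estimated model is far from the true one. Our contributions are the following.

- We prove a variance bound of order $\sqrt{VHb/n}+Hb/n$, up to the usual logarithm, for every $n\ge1$. For a fixed relative accuracy, this lowers the required number of rollouts from order $(Hb/V)^2$ to order $Hb/V$.
- We find the exact worst-case bias of time dilation. The combined bound (Theorem 1) is tight up to universal constants, and no estimator improves on its variance rate (Theorem 2).
- We show that the old rate $Hb/\sqrt n$ is necessary for learning a good policy, even on problems where every fixed policy can be evaluated at the new rate (Theorem 3).

Section 2 fixes notation, and Section 3 gives two examples on which existing bounds are loose. Section 4 develops our main tool, which Section 5 applies to the trade-off. Section 6 contains the lower bounds. Proofs are collected in the appendices.

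## 2. Background

Let $\mathcal S$ be the finite set of states in which decisions are made, and let $\mathcal O$ be a finite set of options (Sutton et al., 1999). We write $x=(s,o)$ for a state-option pair, $N=|\mathcal S||\mathcal O|$, and $\|\cdot\|$ for the maximum norm.

A *rollout* from $x$ runs $o$ from $s$. It returns a terminal state $S'$ and an integer duration $D\in[d_{\min},d_{\max}]$, where $d_{\min}\ge1$. The reward model $R(x)$ is the expected sum of rewards during the rollout, discounted by $\gamma_r<1$. Primitive rewards are at most $r_{\max}$ in absolute value. We specify a problem by $R$, the laws of $(S',D)$, and a policy $\mu$ over options. Any such specification can be realized in an MDP, by letting each option pay $R(x)$ on its first step and then follow a private corridor to $S'$.

Time dilation uses discounts $\Gamma=(\gamma_r,\gamma_p,\gamma_d)$, with $\gamma_r\le\gamma_p\le1$ and $\gamma_d:\mathcal S\to[0,1]$. The future after a rollout is weighted by $W=\gamma_d(S')\gamma_p^D$. The value of $\mu$ solves

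$$
q_\Gamma(x)=R(x)+\mathbb E_x[Wv_\Gamma(S')],\qquad v_\Gamma(s)=\sum_o\mu(o|s)\,q_\Gamma(s,o).
$$

The classical value $q_{\gamma_r}$ solves the same equation with $\gamma_r^D$ in place of $W$. The *plug-in estimate* $q_{\widehat\Gamma}$ solves it with $\mathbb E_x$ replaced by an average over $n$ rollouts from $x$. All rollouts are independent, and $R$ is given. We study

$$
\mathcal E=\|q_{\widehat\Gamma}-q_{\gamma_r}\|\le\underbrace{\|q_{\widehat\Gamma}-q_\Gamma\|}_{\mathcal E_{estim}}+\underbrace{\|q_\Gamma-q_{\gamma_r}\|}_{\mathcal E_{targ}}. \tag{1}
$$

Throughout, $\delta\in(0,1/2]$ and

$$
\bar\gamma=\|\gamma_d\|\gamma_p^{d_{\min}}<1,\qquad H=\frac1{1-\bar\gamma},\qquad L=\log\frac{2N}\delta .
$$

The *backup range* $b$ is the smallest number such that, for each $x$, the variable $Wv_\Gamma(S')$ lies almost surely in an interval of length $b$. The interval may depend on $x$. The *value scale* is

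$$
V=\|q_\Gamma\|\ \text{ if }R\ge0,\qquad V=H\|R\|\ \text{ otherwise}.
$$

Theorem 2 of Harutyunyan et al. (2019) states that, with probability $1-\delta$,

$$
\mathcal E\le HB\sqrt{\frac L{2n}}+\frac{Hr_{\max}}{(1-\gamma_r)^2}\Big((\gamma_p-\gamma_r)(\gamma_p^{d_{\min}}+1)+\gamma_p(1-\|\gamma_d\|)\Big), \tag{2}
$$

where $B=(\gamma_p^{d_{\min}}-\gamma_p^{d_{\max}})w+\gamma_p^{d_{\min}}\Delta v$. Here $\Delta v$ is the largest variation of $v_\Gamma$ over the set $\mathcal F^o$ of terminal states of an option, and $w=\max_o\min_{s\in\mathcal F^o}\gamma_d(s)v_\Gamma(s)$.

The number $B$ serves as an upper bound on $b$. Indeed, if $R\ge0$ and $\gamma_d$ is constant, every backup of $o$ lies between $\gamma_d\gamma_p^{d_{\max}}\min_{\mathcal F^o}v_\Gamma$ and $\gamma_d\gamma_p^{d_{\min}}\max_{\mathcal F^o}v_\Gamma$, so $b\le B$. Without these conditions $B$ need not bound the range, and it can even be negative. We therefore work with $b$ itself.

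## 3. Motivation

Consider first options that each have a single terminal state, with $R\ge0$ and constant $\gamma_d$. All of the noise comes from durations, and

$$
\frac{Hb}V\le K\stackrel{\text{def}}{=}\frac{\gamma_d(\gamma_p^{d_{\min}}-\gamma_p^{d_{\max}})}{1-\gamma_d\gamma_p^{d_{\min}}}. \tag{3}
$$

For $\gamma_d=1$ and $\gamma_p$ close to one, $K$ is close to $d_{\max}/d_{\min}-1$. Bound (2) asks for order $K^2$ rollouts to reach a fixed relative accuracy. We will see that, for large $K$, order $K$ is both sufficient and necessary.

Now consider primitive actions. Take the simple random walk on a cycle of $k\ge4$ states, with discount $\gamma=1-k^{-2}$ and reward $R(j)=\frac12(1+\cos\frac{2\pi j}k)$. Then $H=k^2$ and

$$
q(j)=\frac H2+\frac{\cos(2\pi j/k)}{2(1-\gamma\cos(2\pi/k))}.
$$

Both $V$ and the span $\max q-\min q$ are of order $H$. The backup range is of order $\sqrt H$, and so is the average over states of the standard deviation $\sigma(j)$ of a backup. Writing $P$ for the transition matrix and omitting logarithms, the leading terms of the bounds are as follows.

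| Analysis | Leading term | On the cycle |
|---|---|---|
| Eq. (2), with $b$ in place of $B$ | $Hb/\sqrt n$ | $H^{3/2}/\sqrt n$ |
| Worst case (Azar et al., 2013; Zurek & Chen, 2026) | $\sqrt{H^3/n}$ | $H^{3/2}/\sqrt n$ |
| Span (Zurek & Chen, 2024; 2026) | $H\sqrt{\mathrm{span}(q)/n}$ | $H^{3/2}/\sqrt n$ |
| Local variance (Pananjady & Wainwright, 2021; Li et al., 2020) | $\Vert(I-\gamma P)^{-1}\sigma\Vert/\sqrt n$ | $H^{3/2}/\sqrt n$ |
| This paper | $\sqrt{VHb/n}$ | $H^{5/4}/\sqrt n$ |

The first four bounds are vacuous until $n$ is of order $H$. Ours gives a small relative error once $n$ is a large multiple of $\sqrt H\,L$.

## 4. Sensitivity to a Single Rollout

Represent the $i$-th rollout from $x$ by the row vector

$$
m_{x,i}(s',o')=W_{x,i}\,\mathbb I\{S'_{x,i}=s'\}\,\mu(o'|s').
$$

Let $\widehat M$ be the matrix with rows $\widehat M_x=\frac1n\sum_i m_{x,i}$, and let $M=\mathbb E\widehat M$. The matrix $\widehat G=(I-\widehat M)^{-1}$ counts discounted visits in the estimated model. It is nonnegative, and its row sums are at most $H$. Subtracting the two Bellman equations gives the error vector

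$$
\zeta\stackrel{\text{def}}{=}q_{\widehat\Gamma}-q_\Gamma=\widehat G\xi,\qquad \xi(x)=\frac1n\sum_{i=1}^n\eta_{x,i},\qquad \eta_{x,i}=(m_{x,i}-M_x)\,q_\Gamma. \tag{4}
$$

The $\eta_{x,i}$ are independent and centered, and each has range at most $b$. The difficulty is that $\widehat G$ depends on them. When $n<H$, it need not resemble $(I-M)^{-1}$.

We therefore never compare these two matrices. Instead, we replace one rollout by a fresh one and track the change in $\zeta$. With the data at all other pairs held fixed, $q_{\widehat\Gamma}(x)$ is a ratio of two sums over the rollouts from $x$. The rollouts' shares in such a sum add up to one, which limits the total effect of removing them one at a time. The fresh rollout is harder to handle, because it may be of a kind that is absent from the data. The following form of the Chernoff bound controls its effect.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be i.i.d. and nonnegative, let $\varphi(\theta)=\mathbb E[1-e^{-\theta Y_1}]$, and put*

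$$
J=\sup_{\theta\ge0}\Big\{n\varphi(\theta)-\theta\sum_{i=1}^nY_i\Big\}.
$$

*Then $0\le J\le n$, and $\mathbb P(J>t)\le e^{-t}$ for all $t\ge0$.*

See Appendix A for the proof. The supremum allows $\theta$ to depend on the data, and this leads to our key inequality.

**Lemma 2.** *For any reward model $R$, there is a bounded function $J\ge0$ of the data, with $\mathbb P(J>t)\le2Ne^{-t}$ for all $t\ge 0$, such that for every pair $y$ and every $\lambda\ge0$,*

$$
\mathbb E\big[\zeta(y)e^{\lambda\zeta(y)}\big]\le\frac{Hb}n\,\mathbb E\Big[\Big(2+2J+4\lambda\big\|\widehat G|R|\big\|\Big)e^{\lambda\zeta(y)}\Big].
$$

The proof is given in Appendix B. For comparison, a centered Gaussian $X$ satisfies $\mathbb E[Xe^{\lambda X}]=\lambda\,\mathrm{Var}(X)\,\mathbb E[e^{\lambda X}]$. In Lemma 2, the role of the variance is played by a product of two different scales. One is $b$, a property of the true values. The other is the size of the estimated values. In particular, we never need the backup range of the estimated values, which we have no direct way to control.

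## 5. The Bias-Variance Tradeoff

We now bound the two terms of Eq. (1) in turn.

### 5.1. Variance

Lemma 2 is a differential inequality for the moment generating function of the error. Solving it (Appendix C) gives the second expression in the next bound. The first comes from Hoeffding's inequality.

**Lemma 3.** *For any fixed policy $\mu$ and any $n\ge1$, with probability at least $1-\delta$,*

$$
\mathcal E_{estim}\le\min\left\{Hb\sqrt{\frac L{2n}},\ \ 4\sqrt{\frac{VHbL}n}+\frac{29HbL}n\right\}.
$$

The term of order $1/n$ imposes no additional sample size requirement, since it dominates only when the bound is already of order $V$ or larger. Precisely, with $t=\sqrt{HbL/(Vn)}$, the second expression equals $V(4t+29t^2)$, and

$$
\min\{1,\,4t+29t^2\}\le8t\qquad\text{for all }t\ge0. \tag{5}
$$

For example, in an ordinary discounted MDP with rewards in $[0,1]$, true and estimated values lie in $[0,H]$. Lemma 3 and Eq. (5) then give, for every $n$,

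$$
\mathcal E_{estim}\le8H\sqrt{bL/n}. \tag{6}
$$

This has the form of the span-based bound, with the span replaced by $b$. Here $b$ never exceeds the span, and on the cycle it is smaller by a factor of order $\sqrt H$.

### 5.2. Bias

The bias depends on how well the dilated discount matches the classical one over the possible durations. Define

$$
\rho_\Gamma=\max_{s',d}\frac{|\gamma_d(s')\gamma_p^d-\gamma_r^d|}{1-\gamma_d(s')\gamma_p^d},\qquad
\rho_r=\max_{s',d}\frac{|\gamma_d(s')\gamma_p^d-\gamma_r^d|}{1-\gamma_r^d},
$$

where $d$ ranges over the integers in $[d_{\min},d_{\max}]$.

**Lemma 4.** *For every policy, $\mathcal E_{targ}\le\min\{\rho_\Gamma\|q_{\gamma_r}\|,\ \rho_r\|q_\Gamma\|\}$. If $\gamma_d$ is constant, each of the two expressions is attained by a deterministic one-state problem with any positive reward, and the first is never larger than the bias term of Eq. (2).*

The proof, in Appendix D, is a standard perturbation argument. Harutyunyan et al. observed that the biases due to $\gamma_p$ and $\gamma_d$ can offset each other, although their bound adds them. Lemma 4 retains this effect. For instance, it gives zero when all durations equal $d$ and $\gamma_d=(\gamma_r/\gamma_p)^d$.

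Substituting Lemmas 3 and 4 into Eq. (1) proves our main result.

**Theorem 1.** *Fix a policy $\mu$ over options, and estimate the transition model from $n\ge1$ independent rollouts per state-option pair. With probability at least $1-\delta$,*

$$
\|q_{\widehat\Gamma}-q_{\gamma_r}\|\le\underbrace{\min\left\{Hb\sqrt{\frac L{2n}},\ \ 4\sqrt{\frac{VHbL}n}+\frac{29HbL}n\right\}}_{variance}+\underbrace{\min\big\{\rho_\Gamma\|q_{\gamma_r}\|,\ \rho_r\|q_\Gamma\|\big\}}_{bias}.
$$

For $R\ge0$ and constant $\gamma_d$, each term is at most its counterpart in Eq. (2). If also $n\ge HbL/V$ and $Hb/V$ is large, the variance term is smaller by a factor of order at least $\sqrt{Hb/V}$.

## 6. Lower Bounds

In this section we fix $d_{\min}$, $d_{\max}$ and $\Gamma$, with $\gamma_d$ constant and $\bar\gamma\ge1/2$. The symbols $V$ and $b$ now denote prescribed upper bounds.

### 6.1. Evaluation

For $0<b\le V$, let $\mathcal C(V,b)$ be the class of problems with $N$ pairs, $R\ge0$, $\|q_\Gamma\|\le V$, and backup range at most $b$. Put

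$$
U=\min\{V,Hb\},\qquad\epsilon_n=\min\Big\{U,\ \sqrt{UHbL/n}\Big\}.
$$

**Theorem 2.** *Let $N\ge2$, $\delta\le1/20$ and $n\ge1$.*

*(a) Every estimator of $q_\Gamma$ has error at least $\epsilon_n/40$ with probability greater than $\delta$ on some problem in $\mathcal C(V,b)$. The plug-in estimate, clipped to $[0,V]$, has error at most $8\epsilon_n$ with probability at least $1-\delta$ on every such problem.*

*(b) If $Hb/V$ equals the number $K$ of Eq. (3), the lower bound already holds for problems in which every pair has a deterministic terminal state.*

*(c) Suppose $n\ge HbL/V$. Let $\mathcal E^*$ be the smallest number such that $\mathbb P(\mathcal E\le\mathcal E^*)\ge1-\delta$ throughout $\mathcal C(V,b)$. Then*

$$
\frac{\epsilon_n}{120}+\frac{\rho_rV}3\ \le\ \mathcal E^*\ \le\ 33\epsilon_n+\rho_rV.
$$

Appendix E contains the proof. Part (c) says that Theorem 1 has the right worst-case order as a whole, including its logarithm. Part (b) identifies the cost of random durations. For $n\ge L\max\{1,K\}$, the optimal relative error is of order $\min\{K,\sqrt K\}\sqrt{L/n}$. The dependence on $\gamma_p$ predicted by Eq. (2) is thus correct where $K\le1$, and must be replaced by its square root elsewhere.

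### 6.2. Control

Harutyunyan et al. raise the question of extending their analysis beyond a fixed policy. Our improvement cannot be extended to policy learning, by any algorithm.

**Theorem 3.** *Let $0<b\le V/(2\sqrt H)$ and $n\ge H$. There is a family of problems with two options, $O(H^2)$ states, a start state $s_0$ and $R\ge0$, in which every stationary policy has values in $[0,V]$ and backup range at most $b$. For any algorithm that returns a stationary policy $\hat\mu$ from $n$ rollouts per pair, some problem in the family satisfies*

$$
\mathbb E\Big[\max_\mu v_\Gamma^\mu(s_0)-v_\Gamma^{\hat\mu}(s_0)\Big]\ge\frac{Hb}{1000\sqrt n}.
$$

The construction is in Appendix F. At $b=V/(2\sqrt H)$, any fixed policy in this family can be evaluated with error $O(VH^{1/4}\sqrt{L/n})$, whereas every learner loses $\Omega(VH^{1/2}/\sqrt n)$. The reason is that evaluation errors at different states can have opposite signs, while a wrong choice of option never adds value.

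## 7. Related Work

The model, the decomposition (1) and the bound that we improve are due to Harutyunyan et al. (2019). They build on studies of planning with a reduced discount by Petrik & Scherrer (2009) and Jiang et al. (2015). Abel et al. (2019) analyze another biased option model, based on expected durations.

For primitive actions, the rate $\sqrt{H^3/n}$ goes back to Azar et al. (2013), and its range of validity was extended by Agarwal et al. (2020) and Li et al. (2020). Zurek & Chen (2024) give span-based plug-in bounds without a sample size requirement, and Zurek & Chen (2026) obtain sharp logarithmic factors. Those results also cover control. Eq. (6) sharpens them for evaluation, and Theorem 3 shows that the restriction to evaluation is necessary. The range of values over successor states was used earlier, in regret bounds, by Zanette & Brunskill (2019).

Pananjady & Wainwright (2021) and Li et al. (2020) bound the plug-in evaluation error through local variances, for $n$ at least of order $H^2$ and $H$, respectively. Khamaru et al. (2021) identify the asymptotically optimal error on each instance, which does account for cancellation across states. They attain it, up to logarithms, with a variance-reduced algorithm once $n$ is at least of order $H^2$. On a particular problem with large $n$, these variance-based bounds can be smaller than ours. Our contribution is the sharp dependence on the backup range, for the plain plug-in estimate, at all sample sizes and with random discounts.

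Several tools in our proofs are borrowed. Bounding a moment generating function by exchanging one sample is the method of Chatterjee (2007). The entropy argument in Appendix C follows Boucheron et al. (2003). Isolating one row of the model is related to the absorbing MDPs of Agarwal et al. (2020) and to Kalikow's (1981) treatment of random walks in random environments. The lower bounds use standard testing arguments, with disjoint small chains as in Azar et al. (2013) and Pananjady & Wainwright (2021).

## 8. Discussion

We have determined the worst-case bias-variance trade-off of time dilation up to constants. The bias is set by the relative mismatch between the two discounts. The variance is set by $Hb$ when this is below the value scale, and by the geometric mean of the two otherwise.

Some questions remain. Our lower bounds take $\gamma_d$ to be constant. For rewards of both signs, our upper bound uses the cruder scale $H\|R\|$. For control we have proved only a lower bound, and only for $n\ge H$. The optimal dependence of policy learning on the backup range at smaller sample sizes is left open.

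## A. Proof of Lemma 1

Taking $\theta=0$ gives $J\ge0$, and $\varphi\le1$ gives $J\le n$. Let $\Sigma=\sum_iY_i$. For $\theta>0$, put $c_\theta=(n\varphi(\theta)-t)/\theta$. By Markov's inequality,

$$
\mathbb P(\Sigma<c_\theta)\le e^{\theta c_\theta}\,\mathbb Ee^{-\theta\Sigma}=e^{n\varphi(\theta)-t}(1-\varphi(\theta))^n\le e^{-t}.
$$

The event $\{J>t\}$ equals $\{\Sigma<\sup_{\theta>0}c_\theta\}$. It is the union of an increasing sequence of events of the form above, so it obeys the same bound. ∎

## B. Proof of Lemma 2

The data take finitely many values, so all expectations are finite. Fix $y$ and $\lambda$, and put

$$
\Phi_x=\widehat G(y,x)\,e^{\lambda\zeta(y)}.
$$

For each $x$, draw one more independent rollout and give it the index $0$. While $x$ is fixed, a superscript $(i)$ marks a quantity recomputed after replacing rollout $i$ from $x$ by rollout $0$ from $x$.

**Step 1: exchanging a rollout.** By Eq. (4), and because $\eta_{x,0}$ is centered and independent of $\Phi_x$,

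$$
\mathbb E\big[\zeta(y)e^{\lambda\zeta(y)}\big]=\frac1n\sum_x\sum_{i=1}^n\mathbb E\big[\Phi_x(\eta_{x,i}-\eta_{x,0})\big].
$$

Write $\Phi_x=\min\{\Phi_x,\Phi_x^{(i)}\}+(\Phi_x-\Phi_x^{(i)})_+$. Swapping rollouts $i$ and $0$ preserves the joint law and the minimum, and it changes the sign of $\eta_{x,i}-\eta_{x,0}$. The minimum therefore contributes zero. Since $|\eta_{x,i}-\eta_{x,0}|\le b$,

$$
\mathbb E\big[\zeta(y)e^{\lambda\zeta(y)}\big]\le\frac bn\sum_x\sum_{i=1}^n\mathbb E\big(\Phi_x-\Phi_x^{(i)}\big)_+. \tag{7}
$$

**Step 2: dependence on one pair.** Fix $x$, and condition on the rollouts from all other pairs. Let $\widehat M^\circ$ be $\widehat M$ with row $x$ set to zero. For a vector $f$, let $f^\circ$ be $f$ with entry $x$ set to zero. Let $R^+$ and $R^-$ be the positive and negative parts of $R$, and let $\mathbf 1_x$ be the indicator vector of $x$. Define

$$
h=(I-\widehat M^\circ)^{-1}\mathbf 1_x,\qquad a^\pm=(I-\widehat M^\circ)^{-1}(R^\pm)^\circ .
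$$

These vectors are nonnegative and do not depend on the rollouts from $x$. Moreover $h\le\mathbf 1$, because $(I-\widehat M^\circ)\mathbf 1\ge\mathbf 1_x$.

For any $f$, the vector $g=\widehat Gf$ satisfies $(I-\widehat M^\circ)g=f^\circ+g(x)\mathbf 1_x$. Put $a=(I-\widehat M^\circ)^{-1}f^\circ$. Using also $g(x)=f(x)+\widehat M_xg$, we obtain

$$
g=a+g(x)h,\qquad g(x)=\frac{f(x)+\widehat M_xa}{1-\widehat M_xh}. \tag{8}
$$

For $i=0,\dots,n$, let

$$
Z_i=1-m_{x,i}h\ge1-\bar\gamma>0,\qquad A_i^\pm=R^\pm(x)+m_{x,i}a^\pm\ge0 .
$$

Under our conditioning, the triples $(Z_i,A_i^+,A_i^-)$ are i.i.d. Put

$$
T=\sum_{i=1}^nZ_i,\qquad u_\pm=\frac1T\sum_{i=1}^nA_i^\pm .
$$

Applying Eq. (8) to $f=\mathbf 1_x$ and to $f=R^\pm$ gives

$$
\widehat G(y,x)=\frac{n\,h(y)}T,\qquad q_{\widehat\Gamma}(y)=a^+(y)-a^-(y)+h(y)(u_+-u_-),\qquad u_++u_-=(\widehat G|R|)(x). \tag{9}
$$

**Step 3: the effect of one replacement.** If $h(y)=0$, then $\Phi_x=\Phi_x^{(i)}=0$ and Eq. (11) below is trivial. Otherwise, Eq. (9) gives

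$$
\frac{\Phi_x^{(i)}}{\Phi_x}=\frac T{T^{(i)}}\exp\Big(-\lambda h(y)\big[(u_+-u_+^{(i)})+(u_-^{(i)}-u_-)\big]\Big).
$$

Call $i$ *ordinary* if $Z_i\le T/2$. At most one index in $\{1,\dots,n\}$ is not ordinary. Since $T-Z_i\le T^{(i)}\le T+Z_0$, every ordinary $i$ satisfies

$$
\begin{aligned}
\frac T{T^{(i)}}&\ge\frac1{1+Z_0/T}\ge e^{-Z_0/T},\\
u_+-u_+^{(i)}&\le u_+-\frac{u_+T-A_i^+}{T+Z_0}\le\frac{A_i^++u_+Z_0}T,\\
u_-^{(i)}-u_-&\le\frac{u_-T+A_0^-}{T-Z_i}-u_-\le\frac{2(A_0^-+u_-Z_i)}T.
\end{aligned}
$$

The last two upper bounds are nonnegative, and $h(y)\le1$. Hence

$$
\frac{\Phi_x^{(i)}}{\Phi_x}\ge\exp\left(-\frac{(1+\lambda u_+)Z_0}T-\frac{2\lambda A_0^-}T-\frac{\lambda(A_i^++2u_-Z_i)}T\right).
$$

On $[0,\infty)$, the function $1-e^{-t}$ is subadditive and at most $t$. So, for ordinary $i$,

$$
\Big(1-\frac{\Phi_x^{(i)}}{\Phi_x}\Big)_+\le\big(1-e^{-(1+\lambda u_+)Z_0/T}\big)+\big(1-e^{-2\lambda A_0^-/T}\big)+\frac{\lambda(A_i^++2u_-Z_i)}T. \tag{10}
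$$

For the remaining index, if there is one, the left side is at most $1$.

**Step 4: summing over rollouts.** Let $J_x'$ and $J_x''$ be the variables of Lemma 1 for $(Z_i)_{i=1}^n$ and $(A_i^-)_{i=1}^n$, under their conditional laws. They depend on neither $y$ nor $\lambda$. Write $\mathbb E_0$ for the expectation over rollout $0$ alone. Taking $\theta=(1+\lambda u_+)/T$ and $\theta=2\lambda/T$ in their definitions gives

$$
n\,\mathbb E_0\big[1-e^{-(1+\lambda u_+)Z_0/T}\big]\le1+\lambda u_++J_x',\qquad
n\,\mathbb E_0\big[1-e^{-2\lambda A_0^-/T}\big]\le2\lambda u_-+J_x''.
$$

The last term of Eq. (10) sums over $i$ to at most $\lambda u_++2\lambda u_-$. Therefore

$$
\sum_{i=1}^n\mathbb E_0\big(\Phi_x-\Phi_x^{(i)}\big)_+\le\Phi_x\big(2+J_x'+J_x''+2\lambda u_++4\lambda u_-\big). \tag{11}
$$

Let $J=\max_x\max\{J_x',J_x''\}$. Lemma 1 and a union bound give $\mathbb P(J>t)\le2Ne^{-t}$. By Eq. (9), the bracket on the right of Eq. (11) is at most $2+2J+4\lambda\|\widehat G|R|\|$. Substituting into Eq. (7) and using $\sum_x\Phi_x\le He^{\lambda\zeta(y)}$ completes the proof. ∎

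## C. Proof of Lemma 3

Both expressions in the minimum are deterministic, so it suffices to prove each separately with probability $1-\delta$. By Eq. (4), $\|\zeta\|\le H\|\xi\|$. Hoeffding's inequality and a union bound give the first expression. We also note for later use that $\|\zeta\|\le Hb$ always.

For the second expression, we may assume that $b,V>0$, since otherwise $\zeta=0$. Put $\alpha=Hb/n$ and $\ell=\log2N$. We have

$$
\big\|\widehat G|R|\big\|\le V+\|\zeta\|. \tag{12}
$$

Indeed, the left side equals $\|q_{\widehat\Gamma}\|$ if $R\ge0$, and it is always at most $H\|R\|$.

Apply Lemma 2 to $R$ and to $-R$, obtaining variables $J_{+1}$ and $J_{-1}$. Negating $R$ negates $\zeta$ and preserves $b$ and $|R|$. Draw a pair $y$ and a sign $\omega$ uniformly, independently of each other and of the data. Set

$$
X=\omega\,\zeta(y),\qquad J=J_\omega,\qquad\Psi(\lambda)=\log\mathbb Ee^{\lambda X}.
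$$

Since $X$ is symmetric, $\Psi\ge0$ and $\Psi'\ge0$ on $[0,\infty)$. Let $\mathbb E_\lambda$ denote expectation under the law with density $e^{\lambda X-\Psi(\lambda)}$. Averaging Lemma 2 over $(y,\omega)$ and using Eq. (12),

$$
\Psi'(\lambda)=\mathbb E_\lambda X\le\alpha\big(2+2\,\mathbb E_\lambda J+4\lambda V+4\lambda\,\mathbb E_\lambda\|\zeta\|\big). \tag{13}
$$

For any bounded variable $F$, Jensen's inequality applied to $\mathbb E_\lambda e^{F-\lambda X}$ gives

$$
\mathbb E_\lambda F\le\lambda\Psi'(\lambda)-\Psi(\lambda)+\log\mathbb Ee^F .
$$

We use this twice. First, $e^{\lambda\|\zeta\|}\le\sum_{y,\omega}e^{\lambda\omega\zeta(y)}$, so $\log\mathbb Ee^{\lambda\|\zeta\|}\le\Psi(\lambda)+\ell$. It follows that

$$
\lambda\,\mathbb E_\lambda\|\zeta\|\le\lambda\Psi'(\lambda)+\ell .
$$

Second, $J$ is stochastically dominated by $\ell$ plus a standard exponential variable, so $\mathbb Ee^{J/2}\le2e^{\ell/2}$. It follows that

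$$
\mathbb E_\lambda J\le2\lambda\Psi'(\lambda)+\ell+2\log2 .
$$

With $c=2+4\log2+6\ell$, Eq. (13) becomes

$$
\Psi'(\lambda)\le\alpha\big(c+4\lambda V+8\lambda\Psi'(\lambda)\big).
$$

For $0\le\lambda\le1/(16\alpha)$, this gives $\Psi'(\lambda)\le2\alpha c+8\alpha V\lambda$. Integrating from $\Psi(0)=0$ yields $\Psi(\lambda)\le2\alpha c\lambda+4\alpha V\lambda^2$.

By Markov's inequality, $\mathbb P(\|\zeta\|>t)\le2Ne^{\Psi(\lambda)-\lambda t}$. So, for any fixed $\lambda\in(0,1/(16\alpha)]$, with probability at least $1-\delta$,

$$
\|\zeta\|\le2\alpha c+4\alpha V\lambda+L/\lambda .
$$

Choose $\lambda=\min\{\sqrt{L/(4\alpha V)},\,1/(16\alpha)\}$. The right side is then at most $2\alpha c+4\sqrt{\alpha VL}+16\alpha L$. Finally, $L\ge\ell+\log2\ge\log4$ implies $2c\le12L+4-4\log2\le13L$. ∎

## D. Proof of Lemma 4

Let $M_r$ be defined as $M$ is, with $\gamma_r^D$ in place of $W$. Then

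$$
q_\Gamma-q_{\gamma_r}=(I-M)^{-1}(M-M_r)\,q_{\gamma_r}.
$$

For each $x$,

$$
|(M-M_r)q_{\gamma_r}|(x)\le\|q_{\gamma_r}\|\,\mathbb E_x|W-\gamma_r^D|\le\rho_\Gamma\|q_{\gamma_r}\|\,\mathbb E_x[1-W].
$$

The last expectation is entry $x$ of $(I-M)\mathbf 1$. Multiplying by the nonnegative matrix $(I-M)^{-1}$ proves the first bound. Exchanging the roles of the two models proves the second.

Now let $\gamma_d$ be constant. Take one state and one option of fixed duration $d$. Then $q_\Gamma=R/(1-\gamma_d\gamma_p^d)$ and $q_{\gamma_r}=R/(1-\gamma_r^d)$, so for $R>0$,

$$
|q_\Gamma-q_{\gamma_r}|=q_{\gamma_r}\frac{|\gamma_d\gamma_p^d-\gamma_r^d|}{1-\gamma_d\gamma_p^d}=q_\Gamma\frac{|\gamma_d\gamma_p^d-\gamma_r^d|}{1-\gamma_r^d}.
$$

Choosing $d$ to maximize either ratio gives equality in the corresponding bound.

For the comparison with Eq. (2), use $\gamma_p^d-\gamma_r^d=(\gamma_p-\gamma_r)\sum_{j<d}\gamma_p^{d-1-j}\gamma_r^j$ to obtain

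$$
\rho_\Gamma\le H\Big(\frac{\gamma_p-\gamma_r}{1-\gamma_r}+\gamma_p(1-\gamma_d)\Big).
$$

The claim follows from $\|q_{\gamma_r}\|\le r_{\max}/(1-\gamma_r)$. ∎

## E. Proof of Theorem 2

**Upper bounds.** If $Hb\le V$, Appendix C gives $\mathcal E_{estim}\le Hb\min\{1,\sqrt{L/(2n)}\}\le\epsilon_n$ with probability at least $1-\delta$.

If $Hb>V$, the clipped estimate has error at most $\min\{V,\mathcal E_{estim}\}$, which is at most $8\epsilon_n$ by Lemma 3 and Eq. (5). If moreover $n\ge HbL/V$, then $HbL/n\le\sqrt{VHbL/n}=\epsilon_n$, so $\mathcal E_{estim}\le33\epsilon_n$. Adding Lemma 4 in both cases gives the upper bound in (c).

**Construction for (a).** Put

$$
p=\frac U{2Hb},\qquad\tau=\min\Big\{1,\sqrt{\frac L{4np}}\Big\}.
$$

Since $b\le U\le Hb$, we have $1/(2H)\le p\le1/2$. Also $U\tau\ge\epsilon_n/\sqrt2$.

Use one option, of duration $d_{\min}$, and $k=\lfloor N/2\rfloor\ge N/3$ disjoint blocks of two states. Any spare state is absorbing with zero reward. Within a block:

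- state $0$ has reward $0$ and moves to state $1$ with probability $p'\in\{p,(1+\tau)p\}$;
- state $1$ has reward $U/H$ and moves to state $0$ with probability $p$.

Otherwise the state does not change. With $\kappa=(1-\bar\gamma)/\bar\gamma\le2/H\le4p$, the Bellman equations give

$$
v_\Gamma(0)=\frac{Up'}{\kappa+p+p'},\qquad\bar\gamma\big(v_\Gamma(1)-v_\Gamma(0)\big)=\frac{U/H}{\kappa+p+p'}\le b.
$$

All values lie in $[0,U]$, so the problem belongs to $\mathcal C(V,b)$. The two choices of $p'$ give values at state $0$ that differ by

$$
\frac{U\tau p\,(\kappa+p)}{(\kappa+2p)(\kappa+2p+\tau p)}\ge\frac{U\tau}{14}.
$$

**Testing.** In problem $0$, all blocks have $p'=p$. In problem $j\in\{1,\dots,k\}$, only block $j$ has $p'=(1+\tau)p$. All of these problems have the same reward model. Let $\mathbb P_j$ be the law of the data and of the estimator's internal randomness in problem $j$. Let $E_j$ be the event that the estimate is at distance less than $U\tau/28$ from the value function of problem $j$. These events are disjoint.

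Suppose that $\mathbb P_j(E_j)\ge1-\delta$ for all $j\ge0$. Then $\mathbb P_0(E_j)\le\delta/k\le6e^{-L}$ for some $j\ge1$. The likelihood ratio satisfies

$$
\mathbb E_{\mathbb P_0}\Big[\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2\Big]=\Big(1+\frac{p\tau^2}{1-p}\Big)^n\le e^{2np\tau^2}\le e^{L/2}.
$$

By the Cauchy–Schwarz inequality and $e^L\ge80$,

$$
0.9<(1-\delta)^2\le\mathbb P_j(E_j)^2\le6e^{-L/2}<0.7,
$$

a contradiction. So, on some problem, the error is at least $U\tau/28\ge\epsilon_n/40$ with probability greater than $\delta$.

**Part (b).** Replace each block by a single state with reward $V/H$, and make all spare states absorbing with zero reward. The option returns to this state after $d_{\max}$ steps with probability $p'$, and after $d_{\min}$ steps otherwise. The two possible values of $W$ differ by $K/H=b/V$. Hence the value is $V/(1+Kp')\le V$, and the backup range is at most $b$. Since $Kp=U/(2V)\le1/2$, the two choices of $p'$ give values that differ by

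$$
\frac{VKp\,\tau}{(1+Kp)(1+Kp(1+\tau))}\ge\frac{U\tau}6 .
$$

The testing argument applies unchanged.

**Lower bound in (c).** Take $N$ copies of the deterministic problem of Appendix D, scaled so that $q_\Gamma=V$. This shows that $\mathcal E^*\ge\rho_rV$. Part (a), Lemma 4 and the triangle inequality show that $\mathcal E^*\ge\epsilon_n/40-\rho_rV$. Add twice the first inequality to the second and divide by three. ∎

## F. Proof of Theorem 3

**Construction.** Let $k=\lfloor H\rfloor$ and $\theta=1/(24\sqrt n)$. Since $H\ge2$, we have $k\ge2H/3$ and $\bar\gamma^k\ge1/4$. Since $n\ge H$, we have $4\theta\sqrt k\le1/6$. For $j\in\mathbb Z$, let $f(j)$ be $V/2+\frac56b\,(j-k/2)$, clipped to $[0,V]$.

The states are the pairs $(t,j)$ with $0\le j\le t\le k$, together with an absorbing state. The start state is $s_0=(0,0)$, and all durations equal $d_{\min}$.

At $(t,j)$ with $t<k$, one option is *good* and the other is *bad*. They lead to $(t+1,j+1)$ with probabilities $1/2$ and $1/2-\theta$, respectively, and otherwise to $(t+1,j)$. At $(k,j)$, both options pay $f(j)$ and lead to the absorbing state. All other rewards are zero, so all values lie in $[0,V]$. The family consists of all ways of labeling the options as good and bad.

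**Backup range.** Fix a policy, and let $\beta_t(j)$ be its probability of choosing the bad option at $(t,j)$. Set $\beta_t(j)=0$ for the other integers $j$. For bounded functions on $\mathbb Z$, define the commuting operators

$$
Qg(j)=\tfrac12\big(g(j)+g(j+1)\big),\qquad\nabla g(j)=g(j+1)-g(j).
$$

The policy's value at $(t,j)$ is $\bar\gamma^{k-t}g_t(j)$, where $g_k=f$ and $g_t=Qg_{t+1}-\theta\beta_t\nabla g_{t+1}$. Unrolling the recursion gives

$$
g_t=Q^{k-t}f-\theta\sum_{i=0}^{k-t-1}Q^i\big(\beta_{t+i}\nabla g_{t+i+1}\big). \tag{14}
$$

The $\mathrm{Binomial}(i,1/2)$ probabilities are unimodal and at most $(i+1)^{-1/2}$. Thus $\|\nabla Q^ig\|\le2(i+1)^{-1/2}\|g\|$. Put $\Lambda=\max_t\|\nabla g_t\|$. Then Eq. (14) gives

$$
\|\nabla g_t-Q^{k-t}\nabla f\|\le4\theta\sqrt k\,\Lambda\le\Lambda/6 .
$$

Since $\|\nabla f\|\le5b/6$, it follows that $\Lambda\le b$. Every policy therefore has backup range at most $b$, and it also satisfies

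$$
\nabla g_t\ge Q^{k-t}\nabla f-b/6 . \tag{15}
$$

**The slope is active with constant probability.** We have $V/(2b)\ge\sqrt k$, so $\nabla f(j)=5b/6$ whenever $|j-(k-1)/2|\le\sqrt k-1/2$. By Chebyshev's inequality, a $\mathrm{Binomial}(k-1,1/2)$ variable violates this condition with probability at most $(k-1)/(2\sqrt k-1)^2\le1/3$. Since $\nabla f\ge0$,

$$
(Q^{k-1}\nabla f)(0)\ge5b/9 . \tag{16}
$$

**The labels cannot be learned.** Draw the labels uniformly and independently across states. Changing the labels at one state changes the law of the data by a Kullback–Leibler divergence of

$$
n\theta\log\frac{1+2\theta}{1-2\theta}\le8n\theta^2 .
$$

By Pinsker's inequality, the total variation distance is at most $2\theta\sqrt n=1/12$. Consequently, the policy returned by any algorithm satisfies

$$
\tfrac{11}{24}\le\mathbb E\beta_t(j)\le\tfrac{13}{24}\qquad(0\le j\le t<k), \tag{17}
$$

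where the expectation is over the labels, the data and the algorithm's randomness.

**Loss.** Always choosing the good option has value $\bar\gamma^k(Q^kf)(0)$ at $s_0$. By Eq. (14), the expected loss of the returned policy is at least

$$
\bar\gamma^k\theta\sum_{t=0}^{k-1}\mathbb E\big[Q^t(\beta_t\nabla g_{t+1})(0)\big].
$$

The $t$-th summand involves only the states $(t,j)$ with $0\le j\le t$. By Eqs. (15)–(17), it is at least

$$
\frac{11}{24}\,(Q^{k-1}\nabla f)(0)-\frac{13}{24}\cdot\frac b6\ \ge\ \frac{71}{432}\,b .
$$

The loss, averaged over the family, is therefore at least

$$
\frac14\cdot\frac1{24\sqrt n}\cdot\frac{2H}3\cdot\frac{71}{432}\,b\ \ge\ \frac{Hb}{1000\sqrt n}.
$$

Some member of the family has expected loss at least this average. ∎
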